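\documentclass[9pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{The Critical Reception Probability for Remote Estimation of an Unknown Gauss-Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A remote estimator that knows the matrix $A$ of an unstable Gauss-Markov process generically has bounded mean-square error when packets arrive with probability $\theta>1-\rho(A)^{-2}$. We study the case where the dynamics must be learned from the packets, each of which carries one sample. We construct a single estimator, with no knowledge of the plant, its order or $\theta$, that is stable for almost every $A$ whenever $\theta>1-\rho(A)^{-4}$. Below this value, no estimator is stable for both a controllable and observable plant and the same plant with $A$ replaced by $-A$. Not knowing the plant therefore squares the critical loss probability. We also find the threshold for classes of plants given by prior constraints on their poles, when raw measurements are sent. Finally, we find the threshold when the estimator must also select among $M$ unknown channels, given a bound on $\rho(A)$ and a compact set containing the reception probabilities. The estimators are not computationally efficient, and behavior exactly at the thresholds is not addressed.
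\end{abstract}

\section{Introduction}
The basic design rule for estimation over a lossy link is a critical value for the packet reception probability \cite{Sinopoli}. If the sensor transmits its local Kalman estimate, this value is $1-\rho(A)^{-2}$ \cite{Xu}. For raw measurements the same value holds generically \cite{Mo}, and the exceptions are explained by eigenvalues whose ratios are roots of unity \cite{Park}, see also \cite{Rohr}. All of these results assume that the receiver has an exact model.

It is natural to ask how much of this knowledge can be replaced by learning. For a known plant, \cite{Gatsis} certifies stability from samples of an unknown channel. Leong, Quevedo and Liu \cite{Leong}, whose work is our starting point, use bandit algorithms to select among $M$ unknown channels during estimation. In their Remark~2 they raise the possibility that $A$ is also not known exactly, and argue that their selection rule tolerates a wrong critical value. Their covariance recursion, however, still describes a receiver that bridges each outage using the true $A$. This matters, because an unstable state grows exponentially and so amplifies any fixed error in $A$ without bound.

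Learning to predict an unknown linear system has been studied for non-explosive plants \cite{Tsiamis,Qian}, and more recently for plants with unstable modes \cite{RanMilo}. Feedback stabilization of uncertain plants over lossy finite-rate links is treated in \cite{Okano}. To our knowledge, no critical reception probability has been found for estimating an unknown unstable process.

In this paper we find this value. The obstruction is aliasing. It is classical that samples taken at even times do not distinguish $A$ from $-A$ \cite{Palm}. Random losses rarely produce such a sampling pattern, but the resulting error is exponentially large. Our main task is to show that, for almost every plant, no other ambiguity is worse, even among models of arbitrary order.

\emph{Summary of contributions}:
\begin{itemize}
\item We prove that the critical reception probability for unknown nonresonant plants, a class containing almost every $A$, is $1-\rho(A)^{-4}$. One estimator attains it for all of them. Sending two consecutive samples per packet restores $1-\rho(A)^{-2}$.
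\item For raw measurements, we find the critical value of every class of plants whose characteristic polynomials range over a $\sigma$-compact set, singular process noise being allowed. For all plants of order $n$ with $\rho(A)\le r$, where $r>1$, it is $1-r^{-4n}$.
\item For $M$ channels with reception probabilities in a given compact subset of $(0,1)^M$, we find the critical spectral radius for unknown nonresonant plants, and a selection rule attaining it. For two unlabeled channels the answer is in closed form.
\end{itemize}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the algorithms. Sections~\ref{sec:single} and~\ref{sec:multi} treat one and several channels respectively. Section~\ref{sec:num} evaluates the thresholds on examples, and Section~\ref{sec:concl} concludes.

\emph{Notation}: We write $\rho(\cdot)$ for the spectral radius and $|\cdot|$ for the Euclidean norm. The letters $p,p',f$ denote monic real polynomials of positive degree, and a compact set of polynomials is understood to have a common degree. Signals are zero at negative times. For $p(\zeta)=\sum_{l=0}^n p_l\zeta^{n-l}$ we write $(p*u)_t\triangleq\sum_{l=0}^n p_lu_{t-l}$. The letter $B$ denotes finite positive constants that may change from line to line.

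\section{System Model}
\label{sec:model}
The plant is
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0,
\end{equation}
where $x_k\in\mathbb{R}^n$, $x_0$ is Gaussian (possibly deterministic), $w_k\sim\mathcal{N}(0,Q)$ and $v_k\sim\mathcal{N}(0,R)$. These variables are independent, $Q\ge0$ and $R>0$. The plant is \emph{minimal} if $(A,Q^{1/2})$ is controllable and $(A,C)$ is observable. Its \emph{mirror} is the plant obtained by replacing $A$ with $-A$.

At time $k$ the sensor sends a packet $z_k$, and the receiver estimates a target $s_k$. We allow two kinds of sensor.
\begin{itemize}
\item A \emph{smart} sensor, as in \cite{Leong}, sends $z_k=\E[x_k|y_0,\dots,y_k]$. Here $(A,C)$ is observable and $s_k=x_k$.
\item A \emph{raw} sensor, as in \cite{Sinopoli}, sends $z_k=y_k$. Here $s_k=Cx_k$, since state coordinates cannot be identified without a model.
\end{itemize}

There are $M$ i.i.d.\ Bernoulli channels with reception probabilities $\theta_1,\dots,\theta_M\in(0,1)$, independent of each other and of the plant. When $M=1$ we write $\theta=\theta_1$. At time $k$ the receiver selects a channel $m_k$ and informs the sensor without error. It then observes the reception indicator $\gamma_k$ and $\gamma_kz_k$, and outputs $\hat s_k$. A policy may use all past observations and may be randomized. We call it \emph{stable} if
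$$\sup_k J_k<\infty,\qquad J_k\triangleq\E|\hat s_k-s_k|^2 .$$
The bound may depend on the plant and the channels.

\subsection{Preliminaries}

\begin{lemma}
\label{lem:plant}
(i) If $p$ is the characteristic polynomial of $A$, then $(p*s)_k$ and $z_k-s_k$ are Gaussian, with means and covariances bounded in $k$.\\
(ii) If the plant is minimal, then $\E|s_k|^2\ge\rho(A)^{2k}/B$ for $k\ge2n$.\\
(iii) The process $((-1)^ks_k,(-1)^kz_k)$ has the law of the targets and packets of the mirror plant.
\end{lemma}
\begin{proof}
(i) By the Cayley-Hamilton theorem, for $k\ge n$ the vector $(p*s)_k$ is a fixed linear function of $w_{k-n},\dots,w_{k-1}$. Up to sign, $z_k-s_k$ is either $v_k$ or the error of a Kalman filter for an observable system.

(ii) Let $\mathsf{O}$ and $\mathsf{C}$ be the observability and controllability matrices, and let $j=k-2n+1$. Both matrices have rank $n$, so $\|\mathsf{O}A^j\mathsf{C}\|\ge\rho(A)^j/B$. Each block of $\mathsf{O}A^j\mathsf{C}$ equals $CA^lQ^{1/2}$ for some $l<k$, and $\E|Cx_k|^2\ge\sum_{l<k}\|CA^lQ^{1/2}\|^2$. This gives the claim for both sensors.

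(iii) The pair $((-1)^kx_k,(-1)^ky_k)$ obeys the mirror equations with noises $(-1)^{k+1}w_k$ and $(-1)^kv_k$.
\end{proof}

Following \cite{Park}, we group the distinct nonzero roots of a polynomial $f$ into \emph{cycles}: two roots lie in the same cycle if their ratio is a root of unity. Given a cycle $\cC$ with common modulus $\varrho$, and complex numbers $a_\lambda$ that are not all zero, we call
$$U=\Big\{k\in\Z:\ \sum_{\lambda\in\cC}a_\lambda\lambda^k\ne0\Big\}$$
a \emph{pattern} of $f$ with modulus $\varrho$. It is a nonempty periodic set, whose density we denote by $d(U)$. A polynomial has finitely many patterns, and every translate of a pattern is a pattern with the same modulus.

Let $\cL$ be a family of laws for the sequence $\{\gamma_k\}$. The rate at which a periodic set $U$ can be almost entirely missed is
$$\tau_\cL(U)\triangleq\sup_{0<\alpha<1}\limsup_{L\to\infty}\ \pi_L(U,\alpha)^{1/L},$$
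where
$$\pi_L(U,\alpha)\triangleq\sup\ \Prob\Big(\sum_{k\in U\cap(t,t+L]}\gamma_k\le L^\alpha\,\Big|\,\gamma_0,\dots,\gamma_t\Big).$$
The last supremum is over laws in $\cL$, times $t\ge-1$ and histories of positive probability. If every conditional loss probability given the past is at most $q$, then
\begin{equation}
\label{eq:tau}
\tau_\cL(U)\le q^{d(U)} .
\end{equation}
This follows from a union bound over the $e^{o(L)}$ possible sets of at most $L^\alpha$ reception times.

\begin{definition}
The family $\cL$ \emph{resolves} $f$ if $\varrho^2\tau_\cL(U)<1$ for every pattern $U$ of $f$, where $\varrho$ is its modulus.
\end{definition}

\begin{definition}
A polynomial is \emph{nonresonant} if there is a $\delta>0$ such that any two distinct roots $\lambda,\mu$ with $|\lambda|,|\mu|>1$ satisfy
\begin{equation}
\label{eq:nonres}
|\lambda^l-\mu^l|\ge\delta^l,\quad\forall l\ge1 .
\end{equation}
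A plant is nonresonant if the characteristic polynomial of $A$ is.
\end{definition}

Repeated eigenvalues are allowed, and the mirror of a nonresonant plant is nonresonant. Condition \eqref{eq:nonres} is automatic if $|\lambda|\ne|\mu|$. For a conjugate pair it holds for almost every argument, by the Borel-Cantelli lemma. Thus almost every polynomial is nonresonant. So is almost every $A$, because the characteristic polynomial map is a submersion outside a null set. If $A$ has rational entries, Liouville's inequality shows that \eqref{eq:nonres} fails only when $\lambda/\mu$ is a root of unity.

Let $K(n,\delta,r)$ be the set of polynomials of degree $n$ that are nonresonant with constant $\delta$ and have all roots in $\{|\lambda|\le r\}$.

\begin{lemma}
\label{lem:nonres}
(i) The set $K(n,\delta,r)$ is compact.\\
(ii) Suppose that the conditional loss probabilities under $\cL$ are bounded away from one, and that $r^2\tau_\cL(U)<1$ whenever $U$ is the complement of a residue class modulo some $h\ge2$. Then $\cL$ resolves $pp'$ for all nonresonant $p,p'$ with roots in $\{|\lambda|\le r\}$.
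\end{lemma}
\begin{proof}
(i) Each pair of roots must satisfy one of four closed conditions: $\lambda=\mu$, $|\lambda|\le1$, $|\mu|\le1$, or \eqref{eq:nonres}. The admissible root tuples therefore form a compact set.

(ii) Patterns with $\varrho\le1$ are covered by \eqref{eq:tau}. A cycle with $\varrho>1$ contains at most one root of $p$ and at most one of $p'$. It is thus $\{\lambda\}$ or $\{\lambda,\omega\lambda\}$, where $\omega$ has finite order $h\ge2$. A nonzero sequence $a+a'\omega^k$ vanishes on at most one residue class modulo $h$. Hence each such pattern contains the complement of a residue class, and $\tau_\cL$ does not increase when its argument is enlarged.
\end{proof}

The next lemma is a weak uniform version of the Skolem-Mahler-Lech theorem. Much stronger bounds are known \cite{Schmidt}, but the differencing argument of Szemer\'edi's cube lemma \cite{Szemeredi} gives all that we need.

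\begin{lemma}
\label{lem:zeros}
Let $\psi_j=\sum_i g_i(j)\mu_i^j$, where the $g_i$ are nonzero complex polynomials, $\mu_i\neq0$, and no ratio $\mu_i/\mu_{i'}$ with $i\ne i'$ is a root of unity. Let $N=\sum_i(1+\deg g_i)\ge1$. Then $\psi$ has at most $4L^{1-2^{1-N}}$ zeros among any $L$ consecutive integers.
\end{lemma}
\begin{proof}
For $N=1$ there are no zeros. Let $N\ge2$, and suppose there are $Z\ge2$ zeros. Some $\Delta\in\{1,\dots,L-1\}$ is the difference of at least $Z^2/(4L)$ pairs of zeros. Each such pair gives a zero of $\psi_{j+\Delta}-\mu_1^\Delta\psi_j$. This operation lowers the degree of $g_1$ by exactly one, removing the term if $g_1$ is constant. It preserves the other degrees, since $\mu_i^\Delta\ne\mu_1^\Delta$. By induction $Z^2/(4L)\le4L^{1-2^{2-N}}$, which is the claim.
\end{proof}

\section{Algorithms for Estimation and Channel Selection}
\label{sec:alg}

\subsection{Estimation by Penalized Model Fitting}
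The estimator treats each coordinate of $s_k$ separately, so we describe and analyze it for scalar signals. Define
$$\|u\|_k\triangleq\sum_{t=0}^k\frac{|u_t|}{(k-t+1)^2},\qquad\beta(p)\triangleq\sum_l(l+1)^2|p_l|\ge1 .$$
A delay of $l$ steps increases $\|u\|_k$ by a factor of at most $(l+1)^2$, so
\begin{equation}
\label{eq:filter}
\|p*u\|_k\le\beta(p)\|u\|_k .
\end{equation}
Write $\gamma u$ for the signal $\gamma_tu_t$, and let
\begin{equation}
\label{eq:W}
W_k(f)\triangleq\sup\big\{|u_k|:\ \|f*u\|_k+\|\gamma u\|_k\le1\big\}.
\end{equation}
This depends only on $f$ and $\gamma_0,\dots,\gamma_k$. The difference of two signals with dynamics $p$ and $p'$ has dynamics $pp'$. Thus $W_k(pp')$ measures how far apart they can be now if both fit the received data.

The estimator is specified by a list $(K_j,\cL_j)$, $j=1,2,\dots$, of compact sets of polynomials and families of reception laws. Let $I_j$ be the set of $i$ such that $\cL_j$ resolves $pp'$ for all $p\in K_i$ and $p'\in K_j$. Given constants $c_{ij}\ge1$ for $i\in I_j$, to be fixed in Lemma~\ref{lem:select}, define
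\begin{align}
W_k^{ij}&\triangleq\sup_{p\in K_i,\,p'\in K_j}\beta(p)\beta(p')W_k(pp'),\nonumber\\
V_k^j&\triangleq\max\Big\{1,\ \sup_{i\in I_j}W_k^{ij}/c_{ij}\Big\},\nonumber\\
c_j&\triangleq\max\big(\{j\}\cup\{c_{il}:\ i,l\le j,\ i\in I_l\}\big),\nonumber\\
D_k^j&\triangleq\min_{p\in K_j,\ \sigma\in\mathbb{R}^{k+1}}\ \|p*\sigma\|_k+\|\gamma(\sigma-z)\|_k .\label{eq:D}
\end{align}
The minimum exists, because the objective is continuous and is coercive in $\sigma$ uniformly on $K_j$.

Algorithm~\ref{alg:est} trades the fit $D_k^j$ against a complexity penalty $c_j$, as in minimum complexity estimation \cite{Barron}. The further term $\log V_k^j$ discourages models whose extrapolation is unreliable under the observed losses. Since $c_j\to\infty$, a minimizing index exists whenever some score is finite. Otherwise we set $\hat s_k=0$.

\begin{algorithm}[t]
\caption{Penalized model fitting}
\label{alg:est}
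\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Observe $\gamma_k$ and $\gamma_kz_k$
\State Let $i$ be the least minimizer of $c_i+\log V_k^i+D_k^i$
\State Among the pairs $(p,\sigma)$ attaining $D_k^i$, take one with the least $\sigma_k$
\State Output $\hat s_k=\sigma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Alias-aware Channel Selection}
Suppose that $\theta=(\theta_1,\dots,\theta_M)$ lies in a known compact set $\Theta\subset(0,1)^M$. Define $\xi^\theta\in\mathbb{R}^{2M}$ by $\xi^\theta(m,1)=\log\theta_m$ and $\xi^\theta(m,0)=\log(1-\theta_m)$. Let $\Xi$ be the convex hull of $\{\xi^\theta:\theta\in\Theta\}$, which is compact. Its points describe geometric mixtures of channel laws, like those in Chernoff's bound for hypothesis testing \cite{Chernoff}. Put
\begin{align}
b_0(\xi)&\triangleq\min_me^{\xi(m,0)},\quad b_1(\xi)\triangleq\min_m\big(e^{\xi(m,0)}+e^{\xi(m,1)}\big),\nonumber\\
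\Lambda(\Theta)&\triangleq\max_{\xi\in\Xi}\ b_0(\xi)\,b_1(\xi).
\end{align}
By convexity of the exponential, $0<b_0\le b_1\le1$ on $\Xi$.

Algorithm~\ref{alg:sel} stores the last reception time $\ell$ and the greatest common divisor $g$ of the recent gaps between receptions. If $g\ge2$ and $g$ divides $k-\ell$, a reception at time $k$ cannot remove the aliasing. We call this a \emph{probing} slot and use it to discriminate between channel laws. All other slots are \emph{delivery} slots. The packet $z_k$ is sent in both cases. The vector $\xi_k$ is updated by online projected gradient ascent \cite{Zinkevich}.

\begin{algorithm}[t]
\caption{Alias-aware channel selection, step size $\eta>0$}
\label{alg:sel}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $\ell=-1$, $g=0$, any $\xi_0\in\Xi$
\For{$k=0,1,\dots$}
\If{$g\ge2$ and $g$ divides $k-\ell$}
\State Let $m_k$ be the least $m$ attaining $b_1(\xi_k)$
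\Else
\State Let $m_k$ be the least $m$ attaining $b_0(\xi_k)$
\EndIf
\State Transmit on channel $m_k$ and observe $\gamma_k$
\State Add $\eta$ to coordinate $(m_k,\gamma_k)$ of $\xi_k$, and let $\xi_{k+1}$ be the Euclidean projection of the result onto $\Xi$
\If{$\gamma_k=1$}
\State $g\gets\gcd(g,k-\ell)$, then $\ell\gets k$
\State If $g=1$, reset $g\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Stability of Remote Estimation over a Single Channel}
\label{sec:single}
We need two preliminary results. The first is related to the known-plant analyses in \cite{Park,Rohr}. The point here is that the supremum over models lies inside the expectation, although cycles change discontinuously with the model. To achieve this, we find one block length over which errors contract on average, and use the fact that a strict contraction survives small changes of the model.

\begin{lemma}
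\label{lem:W}
If $\cL$ resolves every polynomial in a compact set $K$, then there is a $\nu>2$ such that $\E[\sup_{f\in K}W_k(f)^\nu]$ is bounded over all $k$ and all laws in $\cL$.
\end{lemma}
\begin{proof}
By compactness, it suffices to treat a neighborhood of a single $f\in K$. Let $N=\deg f$, and let $F$ be the companion matrix for which $X_t=(u_t,\dots,u_{t-N+1})^\top$ satisfies
$$X_t=FX_{t-1}+e_1(f*u)_t .$$
For a block $(t,t+L]$ with $L\ge2N$, let $S=\{l\in[1,L]:\gamma_{t+l}=1\}$. Let $O_S$ be the matrix with rows $e_1^\top F^l$, $l\in S$, and define
$$\kappa(S)\triangleq\max\{|F^LX|:\ |X|\le1,\ O_SX=0\}.$$

\emph{Contraction over one block}: Suppose $\kappa(S)>0$, and let $X$ attain the maximum. For $l\ge N$ we have
$$\psi_l\triangleq e_1^\top F^lX=\sum_\lambda g_\lambda(l)\lambda^l,$$
where $\lambda$ runs over the nonzero roots of $f$ and the coefficients of the polynomials $g_\lambda$ are bounded by a constant depending only on $f$. Since $F^LX=(\psi_L,\dots,\psi_{L-N+1})^\top$, some $g_\lambda$ is nonzero. Take such a $\lambda$ of largest modulus $\varrho$, and let $\cC$ be its cycle. Then
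$$\kappa(S)\le BL^N\varrho^L .$$
Consider the highest power of $l$ occurring in the $g_\lambda$, $\lambda\in\cC$, and let $a_\lambda$ be its coefficient in $g_\lambda$. These numbers define a pattern $U$ with modulus $\varrho$.

Choose $h\ge1$ such that $\lambda^h$ is constant on each cycle of $f$, and fix $l_0\in U$. Along $l=l_0+hj$, each cycle contributes a single term of the form $g(j)(\lambda^h)^j$. No ratio of the bases of different cycles is a root of unity. The term from $\cC$ is nonzero, because its leading coefficient is a positive multiple of $\sum_{\lambda\in\cC}a_\lambda\lambda^{l_0}$. Lemma~\ref{lem:zeros} therefore applies to each residue class in $U$. With $\alpha=1-2^{-N}$ and $L$ large, $\psi$ has at most
$$N+4hL^{1-2^{1-N}}\le L^\alpha$$
zeros in $U\cap[1,L]$.

As $\psi$ vanishes on $S$, the block contains at most $L^\alpha$ receptions in the pattern $t+U$. Summing over the finitely many patterns and their moduli gives
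$$\E[\kappa(S)^\nu\,|\,\gamma_0,\dots,\gamma_t]\le\sum_{(\varrho,U)}(BL^N\varrho^L)^\nu\,\pi_L(U,\alpha).$$
Since $\cL$ resolves $f$, we can choose $\nu>2$ with $\varrho^\nu\tau_\cL(U)<1$ for every term. The right side then tends to zero. Fix $L$ so that it is at most $4^{-\nu}$. By Minkowski's inequality,
\begin{equation}
\label{eq:contract}
\E[(\kappa(S)+1/4)^\nu\,|\,\gamma_0,\dots,\gamma_t]\le2^{-\nu}.
\end{equation}

\emph{Perturbation of the model}: Let $G_S=F^LO_S^\dagger$, where $\dagger$ is the pseudoinverse. Since $I-O_S^\dagger O_S$ is the orthogonal projection onto $\ker O_S$, we have $\|F^L-G_SO_S\|=\kappa(S)$. There are finitely many sets $S$. Hence, for all $\tilde f$ in a bounded neighborhood of $f$, the corresponding matrices satisfy
$$\|\tilde F^L-G_S\tilde O_S\|\le\kappa(S)+1/4,\quad\forall S.$$
For any signal $u$, both $X_{t+L}-\tilde F^LX_t$ and $(u_{t+l})_{l\in S}-\tilde O_SX_t$ have norm at most $B\sum_{l=1}^L|(\tilde f*u)_{t+l}|$. Here and below, $B$ may depend on the fixed $L$. Therefore
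\begin{align*}
|X_{t+L}|&\le(\kappa(S)+1/4)|X_t|\\
&\quad+B\sum_{l=1}^L\big(|(\tilde f*u)_{t+l}|+\gamma_{t+l}|u_{t+l}|\big).
\end{align*}

\emph{Iteration}: Apply this to the blocks $(k-(b+1)L,k-bL]$, with reception sets $S_b$, for $b=0,\dots,\lfloor k/L\rfloor$. The state at the start of the earliest block is zero. If $u$ is feasible in \eqref{eq:W} for $\tilde f$, the sum over block $b$ is at most $(b+1)^2L^2$. Thus
$$\sup_{\tilde f}W_k(\tilde f)\le B\sum_{b=0}^{\lfloor k/L\rfloor}(b+1)^2\prod_{b'<b}\big(\kappa(S_{b'})+1/4\big).$$
The products involve only blocks at positive times. By \eqref{eq:contract} and successive conditioning, the $b$th product has $\nu$th moment at most $2^{-b\nu}$. Minkowski's inequality completes the proof.
\end{proof}

The second result shows that infinitely many model classes can be combined without strengthening the stability condition.

\begin{lemma}
\label{lem:select}
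Suppose that for all $i,j$ we have $i\in I_j$ or $j\in I_i$. Then the $c_{ij}$ can be chosen so that the following holds for every $j$. Algorithm~\ref{alg:est} is stable whenever the characteristic polynomial of $A$ lies in $K_j$, and $\{\gamma_k\}$ is independent of the plant with law in $\cL_j$.
\end{lemma}
\begin{proof}
Let $\phi(x)=x^2(1+\log\max\{1,x\})^4$. For each $\nu>2$ we have $\phi(x)\le B(x^2+x^\nu)$. By Lemma~\ref{lem:W}, for $i\in I_j$ we can therefore choose $c_{ij}$ so large that $\E\phi(W_k^{ij}/c_{ij})\le2^{-i}$ for all $k$ and all laws in $\cL_j$. Under these laws,
\begin{equation}
\label{eq:phi}
\E\phi(V_k^j)\le1+\sum_{i\ge1}2^{-i}=2 .
\end{equation}

Let $p'\in K_j$ be the true polynomial, and define
$$N_k\triangleq\|p'*s\|_k+\|z-s\|_k,\qquad H\triangleq c_j+\log V_k^j+N_k .$$
By \eqref{eq:phi}, $H$ is almost surely finite. Suppose the algorithm selects $i$ and $(p,\sigma)$. The pair $(p',s)$ is a candidate in \eqref{eq:D}, so $D_k^j\le N_k$, and hence
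\begin{equation}
\label{eq:score}
c_i+\log V_k^i+D_k^i\le H .
\end{equation}
For $u=\sigma-s$, inequality \eqref{eq:filter} gives
\begin{align*}
\|pp'*u\|_k+\|\gamma u\|_k&\le\beta(p')\|p*\sigma\|_k+\beta(p)\|p'*s\|_k\\
&\quad+\|\gamma(\sigma-z)\|_k+\|z-s\|_k\\
&\le\beta(p)\beta(p')(D_k^i+N_k).
\end{align*}
Therefore $|\hat s_k-s_k|\le W_k^{ij}(D_k^i+N_k)\le2HW_k^{ij}$.

Now $W_k^{ij}=W_k^{ji}$, and $i\in I_j$ or $j\in I_i$. Together with \eqref{eq:score}, this yields
$$W_k^{ij}\le\max\{c_i,c_j\}\max\{V_k^i,V_k^j\}\le He^H .$$
Since $H\le(1+\log V_k^j)(c_j+N_k)$, we conclude that
$$|\hat s_k-s_k|^2\le4H^4e^{2H}\le4\,\phi(V_k^j)\,(c_j+N_k)^4e^{2(c_j+N_k)} .$$
The variable $V_k^j$ depends only on the receptions and $N_k$ only on the plant, so they are independent. By Lemma~\ref{lem:plant}(i), $N_k$ is a weighted sum of absolute values of Gaussian variables with bounded means and variances, and the weights total less than $4$. By Jensen's inequality, each exponential moment of $N_k$ is bounded in $k$. Taking expectations and using \eqref{eq:phi} proves stability.
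\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $M=1$, with either kind of sensor.\\
(i) There is a single estimator, not depending on $n$, $A$, $C$, $Q$, $R$, the law of $x_0$ or $\theta$, that is stable for every nonresonant plant and every $\theta\in(0,1)$ with
$$\rho(A)^4(1-\theta)<1 .$$
(ii) If a plant is minimal and $\rho(A)^4(1-\theta)>1$, then no estimator is stable for both the plant and its mirror.
\end{theorem}
\begin{proof}
(i) Enumerate the tuples $(n_j,\delta_j,r_j,q_j)$ with $n_j\in\mathbb{N}$ and with rational $\delta_j>0$, $r_j>1$, $q_j>0$ such that $r_j^4q_j<1$. Let $K_j=K(n_j,\delta_j,r_j)$, and let $\cL_j$ consist of the i.i.d.\ laws with loss probability at most $q_j$.

The complement $U$ of a residue class modulo $h\ge2$ has density at least $1/2$. By \eqref{eq:tau}, $r_j^2\tau_{\cL_j}(U)\le r_j^2q_j^{1/2}<1$. Lemma~\ref{lem:nonres} then shows that $i\in I_j$ whenever $r_i\le r_j$, so Lemma~\ref{lem:select} applies. Every plant and channel in the statement is covered by some $j$.

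(ii) Couple the plant with its mirror as in Lemma~\ref{lem:plant}(iii), using the same channel outcomes and the same randomization. For odd $k$, let $E_k$ be the event that all packets at odd times up to $k$ are lost. On $E_k$ the two runs produce the same data, and so the same $\hat s_k$, while the targets are $s_k$ and $-s_k$. Write $J_k'$ for the error under the mirror plant. Since $|\hat s_k-s_k|^2+|\hat s_k+s_k|^2\ge2|s_k|^2$,
\begin{equation}
\label{eq:mirror}
J_k+J_k'\ge2\,\E\big[|s_k|^2\mathbf{1}_{E_k}\big].
\end{equation}
The right side equals $2(1-\theta)^{(k+1)/2}\E|s_k|^2$, which diverges by Lemma~\ref{lem:plant}(ii).
\end{proof}

\begin{remark}
For a raw sensor, a loss-free training period does not change the threshold. Suppose the packets before an even time $k_0\ge n$ are all delivered. Under both plants, $(y_0,\dots,y_{k_0-1},x_{k_0})$ is a nondegenerate Gaussian vector, so the two copies can be coupled to agree with positive probability. On that event, apply the mirror coupling from time $k_0$ on. The proof of Lemma~\ref{lem:plant}(ii) can be run with the noises from time $k_0$ on, so the lower bound changes only by a constant factor.
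\end{remark}

A small change of packet format does remove the penalty.

\begin{corollary}
\label{cor:two}
If the packet at time $k$ carries $(z_{k-1},z_k)$, then Theorem~\ref{thm:main}(i) holds under the condition $\rho(A)^2(1-\theta)<1$.
\end{corollary}
\begin{proof}
In \eqref{eq:W} and \eqref{eq:D}, replace each term of the form $\|\gamma u\|_k$ by $\|\gamma u\|_k+\|\gamma u^-\|_k$, where $u^-_t=u_{t-1}$. In the proof of Lemma~\ref{lem:W}, add the rows $e_1^\top F^{l-1}$, $l\in S$, to $O_S$. Then $\psi$ vanishes at $l-1$ and $l$ for all $l\in S$, so the proof goes through with $U\cup(U+1)$ in place of each pattern $U$. For the patterns with $\varrho>1$ in Lemma~\ref{lem:nonres}, this union is $\Z$, and $\tau_{\cL_j}(\Z)\le q_j$. In Lemma~\ref{lem:select}, add $\|(z-s)^-\|_k$ to $N_k$. The proof of Theorem~\ref{thm:main}(i) now needs only $r_j^2q_j<1$.
\end{proof}

We next allow resonant plants and prior knowledge of the poles. The criterion is the cycle condition of \cite{Park}, applied to the difference of any two plants in the class.

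\begin{theorem}
\label{thm:class}
Let $M=1$, let the sensor be raw, and let $\mathcal{P}$ be a countable union of compact sets of polynomials. Consider all plants with characteristic polynomial in $\mathcal{P}$, including those with singular $Q$.\\
(i) If $\varrho^2(1-\theta)^{d(U)}<1$ for every pattern $U$, with modulus $\varrho$, of every product $pp'$ with $p,p'\in\mathcal{P}$, then one estimator is stable for all of these plants.\\
(ii) If $\varrho^2(1-\theta)^{d(U)}>1$ for one such pattern, then no estimator is stable for all of them.
\end{theorem}
\begin{proof}
(i) Write $\mathcal{P}=\bigcup_jK_j$, and let every $\cL_j$ consist of the given i.i.d.\ law. Apply \eqref{eq:tau} and Lemma~\ref{lem:select}.

(ii) Let $u_k=\sum_{\lambda\in\cC}a_\lambda\lambda^k$ have support $U$. After multiplying the $a_\lambda$ by $\sqrt{-1}$ if necessary, $\limsup_k\varrho^{-k}|\operatorname{Re}u_k|>0$. Separating the roots of $p$ from the remaining roots, we can write $\operatorname{Re}u_k=s_k-s_k'$, where $s$ and $s'$ are real solutions of the recurrences defined by $p$ and $p'$.

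Realize these by companion matrices with deterministic initial states, $Q=0$ and $R=1$, using the same measurement noise. The two plants produce the same data if all packets in $U\cap[0,k]$ are lost. Their errors therefore satisfy
$$J_k+J_k'\ge(1-\theta)^{d(U)k}\,|\operatorname{Re}u_k|^2/B,$$
which is unbounded.
\end{proof}

Thus, when some member of $\mathcal{P}$ has a root outside the unit circle, the critical loss probability of the class is $\inf\varrho^{-2/d(U)}$, taken over these patterns with $\varrho>1$.

\begin{corollary}
\label{cor:class}
Let $r>1$. In the setting of Theorem~\ref{thm:class}, the critical loss probability is:\\
(i) $r^{-4n}$ for all plants of order $n$ with $\rho(A)\le r$;\\
(ii) $r^{-2}$ for the plants with $\rho(A)\le r$ whose eigenvalues outside the unit circle are real and positive;\\
(iii) strictly less than $r^{-2}$ for the second order plants with eigenvalues $re^{\pm\sqrt{-1}\varphi}$, when $\varphi$ ranges over any interval of positive length.
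\end{corollary}
\begin{proof}
(i) By the Vandermonde determinant, every pattern of a polynomial of degree $2n$ meets any $2n$ consecutive integers, so $d(U)\ge1/(2n)$. The product $(\zeta^n-r^n)(\zeta^n+r^n)$ has the pattern $2n\Z$ with modulus $r$.
(ii) Every cycle with $\varrho>1$ is a singleton.
(iii) For large $h$, the interval contains two angles differing by $2\pi/h$. These give a pattern of density $1-1/h$.
\end{proof}

For known plants of order $n$, the worst-case critical loss probability is $r^{-2n}$ \cite{Park}. The squaring in Theorem~\ref{thm:main} thus also occurs in the worst case. Part (iii) shows that the penalty is not only a matter of sign: any interval of uncertainty in the frequency of an unstable oscillation has a cost.

\section{Stability of Remote Estimation over Several Unknown Channels}
\label{sec:multi}
We return to the channel selection problem of \cite{Leong}, now with both the plant and the channels unknown.

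\begin{theorem}
\label{thm:multi}
Let $\Theta\subset(0,1)^M$ be compact, with either kind of sensor.\\
(i) Let $r>1$ satisfy $r^4\Lambda(\Theta)<1$, and choose $\eta>0$ with $r^4e^{2\eta}\Lambda(\Theta)<1$. Then Algorithm~\ref{alg:sel}, with a suitable instance of Algorithm~\ref{alg:est}, is stable for all $\theta\in\Theta$ and all nonresonant plants with $\rho(A)\le r$.\\
(ii) If a plant is minimal and $\rho(A)^4\Lambda(\Theta)>1$, then no policy is stable for both the plant and its mirror at all $\theta\in\Theta$.
\end{theorem}
\begin{proof}
Write $\Lambda=\Lambda(\Theta)$.

(i) Algorithm~\ref{alg:sel} does not use the packet contents, so $\{\gamma_k\}$ is independent of the plant. Let $\cL$ be the family of its laws for $\theta\in\Theta$. The conditional loss probabilities are bounded away from one, by compactness. We will show that
\begin{equation}
\label{eq:goal}
\tau_\cL(U)\le e^\eta\Lambda^{1/2}
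\end{equation}
whenever $U$ is the complement of a residue class modulo $h\ge2$. The result then follows from Lemmas~\ref{lem:nonres} and~\ref{lem:select}, with $\cL_j=\cL$ and with $K_j$ running through the sets $K(n,\delta,r)$ for rational $\delta>0$.

Fix a block of length $L$ and the history before it. Call a sequence of outcomes in the block \emph{bad} if it has at most $L^\alpha$ receptions in $U$. All bounds below are uniform in the history and in $\theta$.

\emph{Successful delivery slots}: In a bad sequence, the receptions outside $U$ form at most $L^\alpha+1$ runs of successive receptions. Within a run, all gaps are multiples of $h$ and smaller than $L$, so $g<L$ after the second reception. Each later success in a delivery slot either replaces $g$ by a proper divisor (with a reset if that divisor is $1$), or replaces $g=0$ by a gap. Once the latter happens, $g$ remains a positive multiple of $h$ for the rest of the run. A run thus contains at most $3+2\log_2L$ successful delivery slots. A bad sequence therefore contains at most $Z_L=O(L^\alpha\log L)$ of them.

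\emph{Removing the unknown $\theta$}: Projection onto $\Xi$ is nonexpansive, so
$$|\xi_{k+1}-\xi^\theta|^2\le|\xi_k-\xi^\theta|^2+2\eta(\xi_k-\xi^\theta)(m_k,\gamma_k)+\eta^2 .$$
Summing over the block, the probability of any outcome sequence satisfies
\begin{equation}
\label{eq:ogd}
\prod_ke^{\xi^\theta(m_k,\gamma_k)}\le Be^{\eta L/2}\prod_ke^{\xi_k(m_k,\gamma_k)},
\end{equation}
where $B=\exp(\operatorname{diam}(\Xi)^2/(2\eta))$.

\emph{Summing over bad sequences}: View the outcome sequences as paths in a binary tree with edge weights $e^{\xi_k(m_k,\gamma_k)}$. Divide the weight of each successful delivery slot by $L$. This reduces the weight of a bad path by a factor of at most $L^{Z_L}=e^{o(L)}$. The two weights leaving a node now sum to $b_1(\xi_k)$ in a probing slot, and to at most $(1+B/L)b_0(\xi_k)$ in a delivery slot. Dividing each weight by its node sum gives a probability distribution on paths. Hence the total weight of all paths is at most the largest product of node sums along a path.

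A probing slot leaves $g$ and the residue of $\ell$ modulo $g$ unchanged, so it is followed by a delivery slot. Since $|\xi_{k+1}-\xi_k|\le\eta$, such a pair satisfies
$$b_1(\xi_k)b_0(\xi_{k+1})\le e^\eta b_1(\xi_k)b_0(\xi_k)\le e^\eta\Lambda .$$
An unpaired delivery slot has $b_0\le(b_0b_1)^{1/2}\le\Lambda^{1/2}$, and a probing slot at the end of the block has $b_1\le1$. Every product of node sums is therefore at most $Be^{\eta L/2}\Lambda^{(L-1)/2}$. With \eqref{eq:ogd}, the bad sequences have total probability at most $e^{\eta L+o(L)}\Lambda^{L/2}$. This proves \eqref{eq:goal}.

(ii) Let $\xi=\sum_l\alpha_l\xi^{\theta^{(l)}}$ be a finite convex combination attaining $\Lambda$, with $\theta^{(l)}\in\Theta$. Use the coupling and the event $E_k$ from Theorem~\ref{thm:main}(ii). On $E_k$ the two runs select the same channels, by induction on time, so \eqref{eq:mirror} holds for each $\theta$.

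Let $\mathcal{G}$ be generated by $x_0$, the plant noises and the policy's randomization. Given $\mathcal{G}$, each $m_t$ is a function of $\gamma_0,\dots,\gamma_{t-1}$ that does not depend on $\theta$. By Jensen's inequality,
\begin{align*}
\sum_l\alpha_l\Prob_{\theta^{(l)}}(E_k|\mathcal{G})&\ge\sum_{(\gamma_0,\dots,\gamma_k)\in E_k}\ \prod_{t=0}^ke^{\xi(m_t,\gamma_t)}\\
&\ge\big(b_0(\xi)b_1(\xi)\big)^{(k+1)/2}.
\end{align*}
The second step sums backwards in time: each odd time contributes at least $b_0(\xi)$ and each even time at least $b_1(\xi)$. As $s_k$ is $\mathcal{G}$-measurable, the $\alpha_l$-weighted average of $J_k+J_k'$ is at least $2\Lambda^{(k+1)/2}\E|s_k|^2$. This diverges by Lemma~\ref{lem:plant}(ii).
\end{proof}

\begin{corollary}
\label{cor:M2}
Let $M=2$, and let $\Theta$ be invariant under exchanging the two channels. With $q_m=1-\theta_m$,
$$\Lambda(\Theta)=\max_{\theta\in\Theta}\Big(q_1q_2+\sqrt{q_1q_2\theta_1\theta_2}\Big).$$
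\end{corollary}
\begin{proof}
The midpoint of $\xi^{(\theta_1,\theta_2)}$ and $\xi^{(\theta_2,\theta_1)}$ gives the lower bound. For $\xi\in\Xi$, write $\tilde q_m=e^{\xi(m,0)}$ and $\tilde\theta_m=e^{\xi(m,1)}$. Then
\begin{align*}
b_0(\xi)b_1(\xi)&\le\big(\min_m\tilde q_m\big)\big(\max_m\tilde q_m+\min_m\tilde\theta_m\big)\\
&\le\tilde q_1\tilde q_2+\big(\tilde q_1\tilde q_2\tilde\theta_1\tilde\theta_2\big)^{1/2}.
\end{align*}
The last expression is convex in $\xi$, so it is maximized at some $\xi^\theta$.
\end{proof}

\section{Numerical Studies}
\label{sec:num}
Table~\ref{tab} evaluates the thresholds for the three plants used in \cite[Table~I]{Leong}. All three are minimal and nonresonant. The last column lists the best reception probability $\theta^*$ in each of the nine scenarios considered there. In all nine, the best channel gives stability when $A$ is known. In the five marked in bold, Theorem~\ref{thm:main} shows that no estimator using that channel is stable for both $A$ and $-A$. In the other four, that channel suffices for an estimator with no model.

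\begin{table}[t]
\caption{Critical reception probabilities}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\rho(A)$ & Known plant & Unknown plant & $\theta^*$ in \cite{Leong}\\ \hline\hline
1.450 & 0.5244 & 0.7738 & 0.8, \textbf{0.7}, \textbf{0.6}\\ \hline
1.300 & 0.4083 & 0.6499 & 0.7, 0.65, \textbf{0.55}\\ \hline
1.587 & 0.6031 & 0.8425 & 0.9, \textbf{0.8}, \textbf{0.7}\\ \hline
\end{tabular}
\end{table}

The two kinds of uncertainty also interact. Take the third plant, a smart sensor, and two channels with reception probabilities $0.9$ and $0.7$. If only the order of the channels is unknown, alternating between them is stable, because $\rho(A)^2\sqrt{0.1\cdot0.3}\approx0.44$. If only the plant is unknown, Theorem~\ref{thm:main} gives stability, because $0.1\rho(A)^4\approx0.63$. If both are unknown, Corollary~\ref{cor:M2} gives $\rho(A)^4\Lambda\approx1.06$, and no policy is stable in all cases.

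\section{Conclusion}
\label{sec:concl}
When a nonresonant plant has to be learned from single-sample packets, the critical loss probability falls from $\rho(A)^{-2}$ to $\rho(A)^{-4}$. We have also determined how prior knowledge of the poles and uncertainty about the channels change this threshold, and have shown that a second sample per packet removes the penalty on a single channel. It remains open to settle the boundary cases, to attain the thresholds with an efficient recursive estimator, and to remove the need for $r$ and $\Theta$ in the channel selection rule.

\end{document}
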